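# The Price of Separated Endpoints: Minimax Lower Bounds for Foreground Signature Extraction under Intimate Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hollis et al. showed that noiseless bag-of-patches data determine a foreground signature with at least three distinct values, up to scaling and inversion, if the image contains one bare pixel and one fully covered pixel. These two endpoints need not share a patch. We quantify the cost of this relaxation in Gaussian noise of level $\sigma$, for scenes with at least 24 bands, bounded backgrounds and illumination, and varying coverage in every patch. Let $\epsilon$ be the contrast of the signature, and let $\kappa$ measure how far it is from being two-valued. For a fixed image size, every estimator has worst-case error at least of order $\min\{\epsilon,\sigma/(\epsilon\kappa)\}$. For weak contrast, error of order $\min\{\epsilon,\sigma\}$ is attainable if some unidentified patch contains both endpoints. Our lower bounds are explicit in the numbers of bands, patches and pixels. For weak contrast and per-patch signal-to-noise ratio above a constant, an efficient estimator that is given $\sigma$ and $\epsilon$ matches them up to constant factors.

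## I. Introduction

Hyperspectral images can reveal a thin deposit of material on a surface, but the deposit's spectrum is seen only in a product with the spectrum of that surface. Hollis, Raich, Kim, Fishbain and Kendler [1], [2] study this problem through small patches of pixels, each with its own unknown background. In their *bag-of-patches* model, pixel $j$ of patch $k$ has spectrum

$$\mu_{kj}=s_{kj}\,v_k\odot\big((1-t_{kj})\mathbf 1+t_{kj}f\big).\tag{1}$$

Here $f$ is the foreground signature, $v_k$ is the background, $s_{kj}$ is an illumination factor, and $t_{kj}\in[0,1]$ is the coverage. Pixels with coverage $0$ or $1$ are called *endpoints*.

The main result of [1] assumes *full tightness*: both kinds of endpoint occur, possibly in different patches. Minimum-volume and endpoint fit solutions then equal $f$ up to scaling and elementwise inversion. The proofs take the data to be noiseless and $\mathbf 1,f,f\odot f$ to be linearly independent. We ask how far this guarantee can be extended to noisy data, for which we know of no earlier error bound. Two lines of work are related.

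**Linear mixing model.** When all pure pixels lie in one matrix, separable nonnegative matrix factorization is provably robust to noise [3], [4]. Such results apply to a patch containing both endpoints. They do not compare coverages across patches with different backgrounds.

**Estimation of an extreme mean.** Carpentier et al. [5] determine the minimax rate for the smallest of $K$ unit-variance Gaussian means. It is $\sqrt{\log K}$ in general, and $(\log K)^{-3/2}$ when half of the means attain the minimum. The same logarithms appear below. In our problem the coverages are not directly observed, and the main task is to find how much the data reveal about them.

We show that separated endpoints can be far less informative than endpoints in one patch. For the bounded scenes of Section II, the contributions are:

1. An instability result for every scene with separated endpoints. A change in the data can be amplified in the signature by a factor inversely proportional to its contrast and curvature.
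2. Minimax lower bounds for full tightness and for endpoints sharing a patch. The leading part of the extra error under full tightness persists, up to a squared logarithm, even if almost half of many patches contain each kind of endpoint.
3. An estimator attaining both minimax bounds, for weak contrast and per-patch signal-to-noise ratio (SNR) above a constant.

The lower bounds use standard testing tools [7], randomization of one factor of a rank-one signal as in [8], and moment matching as in [5], [6]. The estimator uses Gaussian sample cloning [9] and instrumental variables [10].

Section II sets up the problem, and Section III states the results. Section IV gives the estimator, Section V a numerical example, and Section VI the conclusion. The longer proofs are in the appendix.

## II. Problem Setup and Challenges

### A. Notations

Products, quotients and functions of vectors are taken entrywise, and scalars are identified with constant vectors. On $\mathbb R^M$ we use $\langle x,x'\rangle=M^{-1}\sum_i x_ix'_i$ and the associated norm $\|\cdot\|$. The centering operator $Px=x-\langle 1,x\rangle$ satisfies

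$$\|Px\|^2=M^{-2}\sum_{i<i'}(x_i-x_{i'})^2.\tag{2}$$

A bar denotes an average over the pixels of a patch. We fix a constant $B\ge40$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $B$ unless stated otherwise.

### B. Noisy Bag-of-Patches Model

There are $M\ge24$ bands, $K\ge2$ patches and $N\ge2$ pixels per patch. Writing $f=1+\epsilon g$, we observe

$$y_{kj}=\mu_{kj}+\sigma n_{kj},\qquad \mu_{kj}=s_{kj}v_k(1+\epsilon t_{kj}g),$$

where the $n_{kj}$ are independent standard Gaussian vectors. A choice of $(f,v,s,t)$ is a *scene*.

The *curvature* of a nonconstant vector $g$ is

$$\operatorname{curv}(g)=\min_{a,b\in\mathbb R}\|g^2-ag-b\|.$$

It vanishes exactly when $g$ is two-valued, so it quantifies the independence assumption of [1]. The minimizing polynomial has the form $\pi(z)=(z-r_1)(z-r_2)$ with $r_1,r_2\in[\min g,\max g]$. Indeed, moving a root to the nearest point of that interval increases no $|\pi(g_i)|$. The vector $\pi(g)$ is orthogonal to $1$ and $g$.

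**Definition 1 (Scene classes).** Let $0<\epsilon\le1/(2B)$ and $0\le\kappa\le1$. Consider scenes satisfying:

- **(D1:1)** All $s_{kj}$ and all entries of $v_k$ lie in $[1/B,B]$.
- **(D1:2)** Every patch has $N^{-1}\sum_j(t_{kj}-\bar t_k)^2\ge B^{-2}$.
- **(D1:3)** $\|g\|_\infty\le B$, $\|Pg\|\ge1/B$ and $\operatorname{curv}(g)\ge\kappa/B$.

Such a scene belongs to $\mathcal S_{\rm full}$ if coverages $0$ and $1$ both occur. It belongs to $\mathcal S_{\rm strict}$ if they both occur in one patch, whose index is not revealed.

### C. Problem Formulation

We measure error modulo scaling and inversion by the pseudometric

$$d(f,f')=\min_\pm\|P(\log f\pm\log f')\|.$$

For vectors with entries in $[1/2,3/2]$, this is within constant factors of the angular error used in [1].

The *minimax error* $R(\mathcal S)$ is the infimum of those $r$ for which some estimator has $\Pr\{d(\hat f,f)>r\}\le1/4$ on every scene of $\mathcal S$. Estimators may be randomized and may use $\sigma,\epsilon,\kappa,B$. The estimate $\hat f=1$ has error $O(\epsilon)$, so an error of order $\epsilon$ is no better than ignoring the data.

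**A Key Challenge: Aligning the Patches.** For real $p,q,\lambda$, define

$$T(z)=\frac{p+qz}{1+\lambda z},\qquad T^*(t)=\frac{\lambda/\epsilon+qt}{1+\epsilon pt}.$$

The ambiguity found in [1] can be written as

$$1+\epsilon t\,T(g)=\frac{1+\epsilon pt}{1+\lambda g}\,\big(1+\epsilon T^*(t)g\big).\tag{3}$$

The illumination and the background absorb the first factor on the right. Bending the signature by $\lambda$ in one patch is therefore equivalent to shifting the coverages of that patch by about $\lambda/\epsilon$. Comparing coverages across patches requires detecting this bend.

## III. Theory

We first show that separated endpoints are always sensitive to bending. We then give the lower bounds and show when they are sharp.

### A. Instability of Separated Endpoints

**Proposition 1.** *Suppose a scene in $\mathcal S_{\rm full}$ has coverage $0$ in patch $1$ and coverage $1$ in patch $2$. For each $0<\tau\le1/4$ there is a fully tight scene of model (1), with signature $f'$, such that*

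$$d(f,f')\gtrsim\epsilon\tau,\qquad \max_j\|\mu'_{2j}-\mu_{2j}\|\lesssim\epsilon^2\tau\operatorname{curv}(g),$$

*and the spectra in all other patches are unchanged.*

*Proof.* Take $\lambda=\epsilon\tau$, $p=-\lambda r_1r_2$ and $q=1+\lambda(r_1+r_2)$. Then

$$T(g)=g-\frac{\lambda\pi(g)}{1+\lambda g},\qquad T^*(t)=t+\tau\,\frac{(1+\epsilon tr_1)(1+\epsilon tr_2)}{1+\epsilon pt}.$$

Replace $g$ by $T(g)$ in patch 2. The first formula bounds the change in its spectra.

By (3), the new patch has coverages $T^*(t_{2j})>0$ with respect to $g$. The map $T^*$ is increasing because $q-\lambda p=(1+\lambda r_1)(1+\lambda r_2)>0$. Also $T^*(1)=1+\tau'$ with $\tau/5\le\tau'\le3\tau$. Dividing all coverages by $1+\tau'$ gives a fully tight scene with $f'=1+\epsilon(1+\tau')g>0$.

Both $\log f'\pm\log f$ are increasing functions of $g$ with slope $\gtrsim\epsilon\tau$. Equation (2) completes the proof. ∎

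If $f$ is two-valued, the two scenes have identical spectra. Hence the independence assumption in [1] cannot be dropped.

### B. Minimax Lower Bounds

Define

$$\eta=\frac{\sigma}{\epsilon\sqrt{KN}},\qquad \zeta=\frac\sigma\epsilon\sqrt{\frac{\log KN}{M}},\qquad \nu=\frac\sigma\epsilon\sqrt{\frac{\log K}{MN}},\qquad \alpha(\kappa)=\frac{\nu}{\epsilon\kappa}\Big(1+\frac\eta\kappa\Big),$$

with $\alpha(0)=\infty$. Note that $\nu\le\zeta$.

**Theorem 1.** *For all parameters allowed in Section II and all $\sigma>0$,*

$$R(\mathcal S_{\rm strict})\gtrsim\epsilon\min\{1,\eta+\zeta\},\qquad R(\mathcal S_{\rm full})\gtrsim\epsilon\min\{1,\eta+\zeta+\alpha(\kappa)\}.$$

The proof is in Appendix B. The term $\eta$ comes from estimating the shape of $f$, and $\zeta$ from locating the extreme pixels. The term $\alpha$ is the cost of aligning patches. Its leading part $\nu/(\epsilon\kappa)$ does not decrease as patches are added. Its second factor reflects that the feature revealing the bend must itself be learned from noisy data.

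### C. Sharpness of the Bounds

**Theorem 2.** *There is $c_0>0$, depending only on $B$, such that if $\epsilon\le c_0$ and $\sigma\le c_0\sqrt N$, then*

$$R(\mathcal S_{\rm strict})\asymp\epsilon\min\{1,\eta+\zeta\},\qquad R(\mathcal S_{\rm full})\asymp\epsilon\min\{1,\eta+\zeta+\alpha(\kappa)\}.$$

*Algorithm 1 attains these rates. It uses $\sigma$, $\epsilon$ and $B$, but not $\kappa$.*

The proof is in Appendix C. Fixing the image size gives a simpler statement.

**Corollary 1.** *Under the assumptions of Theorem 2, with constants also depending on $M,K,N$,*

$$R(\mathcal S_{\rm strict})\asymp\min\{\epsilon,\sigma\},\qquad R(\mathcal S_{\rm full})\asymp\min\Big\{\epsilon,\frac{\sigma}{\epsilon\kappa}\Big\}.$$

In this setting, a fixed small relative error requires an SNR $\sigma^{-2}$ of order $\epsilon^{-2}$ if the endpoints share a patch. Under full tightness alone, it requires order $\epsilon^{-4}\kappa^{-2}$.

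### D. Abundant Endpoints

The proof of Theorem 1 hides an endpoint in a single patch, but the difficulty remains when endpoints are common. Let $\mathcal S_\varphi\subseteq\mathcal S_{\rm full}$ consist of the scenes in which each kind of endpoint occurs in at least $\varphi K$ patches.

**Theorem 3.** *For each $0<\varphi<1/2$ there are $c_\varphi>0$ and $K_\varphi$ such that, for $K\ge K_\varphi$ and $\kappa>0$,*

$$R(\mathcal S_\varphi)\ge\frac{c_\varphi\,\epsilon}{\log^2K}\min\Big\{1,\frac{\nu}{\epsilon\kappa}\Big\}.$$

The proof is in Appendix D. We do not claim a matching upper bound for this class.

## IV. Algorithm

The estimator compresses each patch to two vectors, aligns it with patch 1, and pools the results.

### A. Building Blocks

We first make $J=14$ independent copies of the data, each with noise level $\sqrt J\sigma$. They are $y+\sigma\sqrt J\,(z_h-J^{-1}\sum_{h'}z_{h'})$, where $z_1,\dots,z_J$ are independent standard Gaussian arrays. Each use of the data below takes a fresh copy.

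Given weights $\omega_{kj}$, one copy yields the summaries

$$\hat a_k=\frac1N\sum_jy_{kj},\qquad \hat b_k=\frac1{\epsilon N}\sum_j\omega_{kj}y_{kj}.$$

With primes marking a second copy, the alignment residual is

$$\hat F_k(p,q,\lambda)=\hat b_k\hat a_1'+\lambda\hat b_k\hat b_1'-p\,\hat a_k\hat a_1'-q\,\hat a_k\hat b_1'.$$

Given also a pilot vector $u$, we define two subroutines.

- **Align**$(\ell_1,\dots,\ell_K)$ solves, for each $k$, the two linear equations $\langle\phi,\hat F_k(\hat p_k,\hat q_k,\ell_k)\rangle=0$, $\phi\in\{1,u\}$. It returns the maps $\hat T_k$ with parameters $(\hat p_k,\hat q_k,\ell_k)$.
- **Pool** uses the latest maps to return

$$\hat a_*=\frac1K\sum_k\Big(\hat a_k-\frac{\ell_k}{\hat q_k}\hat b_k\Big),\qquad \hat b_*=\frac1K\sum_k\frac{\hat b_k-\hat p_k\hat a_k}{\hat q_k}.$$

### B. The Estimator

Each clipping level $C$ below is a sufficiently large constant depending on $B$.

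**Algorithm 1.** If $\max\{\eta,\zeta\}>c_0$, return $1$. Otherwise:

1. *Normalize.* Divide pixel $(k,j)$ of every remaining copy by the value $\langle1,y_{kj}\rangle$ from the first copy.
2. *Find a pilot.* Let $\hat v_k$ be $\bar y_k$ clipped to $[1/C,C]$. From a new copy, form the matrix $Z$ with columns $P[(y_{kj}-\bar y_k)/\hat v_k]/\epsilon$. Let $u$ be its leading left singular vector, scaled so that $\|u\|=1$.
3. *Compress.* Set $h_{kj}=\langle u,y_{kj}\rangle/\langle1,y_{kj}\rangle$ and $\omega_{kj}=(h_{kj}-\bar h_k)/\epsilon$. From a new copy, solve $\langle\phi,y_{kj}-c\hat a_k-c'\hat b_k\rangle=0$, $\phi\in\{1,u\}$, and set $\hat\theta_{kj}=c'/(\epsilon c)$.
4. *Estimate the bends.* Run Align$(0,\dots,0)$, and run Pool twice. For each $k$, solve $\langle\phi,\hat F_k(p,q,\lambda)\rangle=0$ for $\phi\in\{\hat a_*\hat a_*',\ \hat a_*\hat b_*',\ \hat b_*\hat b_*'\}$. Let $\hat\lambda_k$ be $\lambda$ clipped to $[-C\epsilon,C\epsilon]$, or $0$ if this system is singular.
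5. *Estimate the shape.* Run Align$(\hat\lambda_1,\dots,\hat\lambda_K)$ and Pool. Let $\hat x$ be $\hat b_*/\max\{\hat a_*,1/C\}$ clipped to $[-C,C]$.
6. *Fit the endpoints.*
   - For $\mathcal S_{\rm full}$, let $\hat\vartheta_\pm$ be the largest and smallest of all $\hat T_k^*(\hat\theta_{kj})$. Return $(1+\epsilon\hat\vartheta_+\hat x)/(1+\epsilon\hat\vartheta_-\hat x)$.
   - For $\mathcal S_{\rm strict}$, return the vector maximizing $d(\hat f_k,1)$ among

$$\hat f_k=\frac{1+\epsilon(\max_j\hat\theta_{kj})\,\hat T_k(\hat x)}{1+\epsilon(\min_j\hat\theta_{kj})\,\hat T_k(\hat x)}.$$

If any other operation is undefined, or the output is not positive, return $1$. The cost is one leading singular vector computation and $O(MKN)$ further operations.

## V. Numerical Example

This example is computed in closed form. Take three bands, two patches of two pixels each, and unit illumination. Let

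$$f=(1,\ 1.01,\ 1.02),\qquad f'=1+2.02(f-1)=(1,\ 1.0202,\ 1.0404).$$

| | Signature | Patch 1: background; coverages | Patch 2: background; coverages |
|---|---|---|---|
| Scene A | $f$ | $1$; $\{0,1\}$ | $1$; $\{0,1\}$ |
| Scene B | $f'$ | $1$; $\{0,1/2.02\}$ | $1/f$; $\{1/2.02,1\}$ |

Both scenes are fully tight, and both are identifiable from noiseless data by [1]. The contrast in B is more than twice that in A.

The two images nevertheless differ in just one of their twelve entries, by $10^{-4}/1.01$. At $\sigma=10^{-4}$, an SNR of about 80 dB, the best test between them has average error probability about $0.31$. At the same noise level, a patch known to contain both endpoints gives each entry of $f$ with standard error about $1.4\times10^{-4}$, under one percent of the contrast.

## VI. Conclusion

Full tightness suffices for noiseless identification, but noise separates it from the condition that one patch contains both endpoints. We proved lower bounds on the cost of aligning patches, and showed them to be sharp for weak contrast and per-patch SNR above a constant. No choice of volume penalty or endpoint rule can avoid this cost in the worst case. Matching upper bounds for strong contrast, very low SNR, or abundant endpoints remain open.

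## Appendix

### A. Two Lemmas for the Lower Bounds

**Lemma 1.** *Suppose two priors on the noiseless image put mass at least $0.95$ on images of scenes in $S_0\subseteq\mathcal S$ and $S_1\subseteq\mathcal S$, respectively. Suppose every signature in $S_0$ is at distance at least $\Delta$ from every signature in $S_1$. If the two resulting laws of the data have total variation distance at most $0.4$, then $R(\mathcal S)\ge\Delta/2$. A $\chi^2$ divergence of at most $1/2$ suffices.*

*Proof.* Suppose an estimator achieves $r<\Delta/2$. The event that it lies within $r$ of a signature in $S_0$ has probability at least $0.95\cdot0.75=0.7125$ under the first law. It has probability at most $0.2875$ under the second, a contradiction. The last claim follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

Put $m=\lceil M/2\rceil$ and $n=\lceil N/2\rceil$. Let $\theta_j=1$ for $j\le n$ and $\theta_j=0$ otherwise. For $\xi\in\{\pm1\}^m$, define

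$$x(\beta)_i=1+\beta\xi_i\quad(i\le m),\qquad x(\beta)_i=0\quad(i>m).$$

Call $\xi$ *balanced* if each sign occurs at least $m/10$ times. Since $m\ge12$, Hoeffding's inequality shows that a uniform $\xi$ is balanced with probability at least $1-2e^{-0.32m}>0.95$. We use the images

$$\mu_{kj}=1+\epsilon\theta_j\,x(\beta_k).\tag{4}$$

**Lemma 2.** *Let $\xi$ be balanced, and let $\beta_+$ and $\beta_->0$ be the largest and smallest $\beta_k$. Assume $\kappa/4\le\beta_+\le1/2$ and $\beta_+/\beta_-\le1+\epsilon$.*

1. *The image (4) comes from a scene in $\mathcal S_{\rm full}$. Patches with $\beta_k=\beta_+$ contain coverage $0$, and patches with $\beta_k=\beta_-$ contain coverage $1$.*
2. *If a second such image, possibly with another $\xi$, has $\beta_+'\ge\beta_+$ and $\beta'_+/\beta'_-\ge\beta_+/\beta_-+\delta$, then $d(f,f')\ge\delta/40$.*

*Proof.* Put $x_+=x(\beta_+)$. With $r=\beta_+/\beta_k$, set

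$$\lambda_k=\frac{r-1}{1-\beta_+^2},\qquad q_k=r+\frac{\beta_+^2(r-1/r)}{1-\beta_+^2}.$$

Substituting the three values $0$ and $1\pm\beta_+$ shows that $x(\beta_k)=q_kx_+/(1+\lambda_kx_+)$. Hence

$$\mu_{kj}=\frac{1+\epsilon(\lambda_k/\epsilon+q_k\theta_j)x_+}{1+\lambda_kx_+}.$$

Both $\lambda_k\in[0,4\epsilon/3]$ and $q_k\in[1,1+2\epsilon]$ are nondecreasing in $r$ and in $\beta_+$. Let $L=\max_k(\lambda_k/\epsilon+q_k)\in[1,3]$, and take

$$g=Lx_+,\qquad v_k=\frac1{1+\lambda_kx_+},\qquad s_{kj}=1,\qquad t_{kj}=\frac{\lambda_k/\epsilon+q_k\theta_j}{L}.$$

This scene has the stated endpoints and satisfies (D1:1). Each coverage variance is at least $2/81$, giving (D1:2).

Each of the three values of $x_+$ occupies at least $M/20$ bands. Thus $\|g\|_\infty\le4.5$, and $\|Pg\|^2\ge1/160$ by (2). The second divided difference of a monic quadratic at these three values equals $1$, and its coefficients have absolute sum $1/(\beta_+(1-\beta_+))$. The quadratic therefore has modulus at least $\beta_+/2$ at one of the values. So $\operatorname{curv}(g)\ge\beta_+/(2\sqrt{20})\ge\kappa/40$, giving (D1:3).

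The signature has minimum $1$ and maximum $H=1+\epsilon L(1+\beta_+)\le2$. In part 2, monotonicity and $\partial\lambda_k/\partial r\ge1$ give $H'\ge H+\delta$. Let $w=\log f'\pm\log f$. If $f'_i=H'$ and $f'_{i'}=1$, then $w_i-w_{i'}\ge\log(H'/H)\ge\delta/2$. There are at least $M^2/400$ such pairs, so (2) proves the claim. ∎

### B. Proof of Theorem 1

It suffices to prove each term separately, since $\mathcal S_{\rm strict}\subseteq\mathcal S_{\rm full}$.

**Alignment term.** The classes grow as $\kappa$ decreases, so we may assume $\kappa>0$. Set $\beta=\kappa/4$ and take $0<\delta\le\epsilon/2$. Draw $\xi$ uniformly under both priors. Under the first, use (4) with all $\beta_k=\beta$. Under the second, draw $l$ uniformly from $\{1,\dots,K\}$ and set

$$\beta_k=\beta\big(1+\delta(\mathbb 1_{k=l}-1/K)\big).$$

Then $\beta_+\ge\beta$ and $1+\delta\le\beta_+/\beta_-\le1+\epsilon$. Lemma 2 gives separation $\delta/40$ for balanced sign vectors.

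Let $\gamma=\epsilon\beta\sqrt n/\sigma$. Averaging the first $n$ pixels of each patch, subtracting $1+\epsilon$ and rescaling gives a sufficient statistic. It consists of $m$ independent vectors in $\mathbb R^K$, one for each band $i\le m$:

$$X=\xi_i(a+b_l)+\mathcal N(0,I),\qquad a=\gamma\mathbf 1,\quad b_l=\gamma\delta(e_l-\mathbf 1/K).$$

Under the first prior, $b_l$ is replaced by $0$. Since $a^\top b_l=0$, the likelihood ratio for one band is

$$\Lambda_l=e^{-b_l^\top b_l/2}\big[\cosh(b_l^\top X)+\tanh(a^\top X)\sinh(b_l^\top X)\big].$$

Under the first law, $a^\top X$ is symmetric and independent of the centered Gaussian family $(b_l^\top X)_l$. With $z=b_l^\top b_{l'}$, it follows that

$$\mathbb E_0[\Lambda_l\Lambda_{l'}]=\cosh z+\mathbb E_0[\tanh^2(a^\top X)]\,\sinh z.\tag{5}$$

Put $w=\min\{1,K\gamma^2\}$. We claim that (5) is at most $e^{5w|z|}$. This is clear if $w=1$. Otherwise $|z|\le w$ and $\mathbb E_0\tanh^2(a^\top X)\le w+w^2\le2w$, so (5) is at most $1+z^2+4w|z|\le1+5w|z|$.

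We have $|z|\le\gamma^2\delta^2$ for $l=l'$, and $|z|=\gamma^2\delta^2/K$ otherwise. With $A=5mw\gamma^2\delta^2$, the two laws therefore satisfy

$$1+\chi^2\le K^{-1}e^{A}+(1-K^{-1})e^{A/K}.$$

This is below $3/2$ when $A\le\frac1{10}\log K$. Moreover,

$$\frac{\log K}{mw\gamma^2}\asymp\frac{\nu^2}{\kappa^2}\max\Big\{1,\frac{\eta^2}{\kappa^2}\Big\}\asymp\epsilon^2\alpha(\kappa)^2.$$

So we may take $\delta\asymp\epsilon\min\{1,\alpha(\kappa)\}$ and apply Lemma 1.

**Endpoint term.** Fix a balanced $\xi$, put $x=x(1/4)$, and start from $\mu_{kj}=1+\epsilon\theta_jx$. For the alternative, choose one of the $Kn$ covered pixels uniformly and change its $\theta_j$ to $1+\tau$, where $\tau=\min\{1,\zeta/4\}$.

All these images come from $\mathcal S_{\rm strict}$. The signatures $1+\epsilon x$ and $1+\epsilon(1+\tau)x$ are at distance $\gtrsim\epsilon\tau$. Since $\|x\|^2\le2$,

$$\chi^2=\frac{\exp(M\epsilon^2\tau^2\|x\|^2/\sigma^2)-1}{Kn}\le\frac{(KN)^{1/8}-1}{KN/2}\le\frac12.$$

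Lemma 1 gives the term $\epsilon\min\{1,\zeta\}$.

**Shape term.** If $M<128$, then $\eta\lesssim\zeta$ and there is nothing to prove. Otherwise choose a set $I$ of $\lfloor M/4\rfloor$ bands on which $x=0$. The Varshamov–Gilbert bound [7] gives at least $2^{|I|/8}$ binary vectors $w$ supported on $I$, with pairwise Hamming distance at least $|I|/8$.

Use $g=x+\tau w$, $t_{kj}=\theta_j$ and $s_{kj}=v_k=1$, with $\tau=\min\{1,\eta/5\}$. Each original value of $x$ still occupies at least $M/20$ bands, so these scenes lie in $\mathcal S_{\rm strict}$. By (2), their signatures are pairwise at distance $\gtrsim\epsilon\tau$.

Their Kullback–Leibler divergences are at most $|I|\tau^2/(2\eta^2)\le|I|/50$. By Fano's inequality, any rule for identifying $w$ has average error probability at least

$$1-\frac{|I|/50+\log2}{(|I|/8)\log2}>\frac12.$$

This gives the term $\epsilon\min\{1,\eta\}$. ∎

### C. Proof of Theorem 2

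The lower bounds are Theorem 1. If $\max\{\eta,\zeta\}>c_0$, the output $1$ suffices. We therefore assume

$$\epsilon,\ \sigma/\sqrt N,\ \eta,\ \zeta\le c_0.$$

We condition on earlier steps throughout. The proof uses a fixed number of probability bounds, each holding simultaneously for all $k$ and $j$. Their constants are chosen so that the total failure probability is below $1/4$. These constants do not depend on $c_0$, which is chosen last.

Call a map $T$ *tame* if $|p|\lesssim1$, $|q|\asymp1$ and $|\lambda|\lesssim\epsilon$. For small $\epsilon$, inversion, composition and $T\mapsto T^*$ preserve tameness, and $(S\circ T)^*=T^*\circ S^*$. On bounded intervals, a tame map satisfies $T(z)=p+qz+O(\epsilon)$, $T'=q+O(\epsilon)$ and $T''=O(\epsilon)$.

**Lemma 3.** *Let $U_1,\dots,U_K,U'$ be fixed vectors with bounded entries. Let $n_1,\dots,n_K,n'$ be centered Gaussian vectors, each with independent entries, and let $n'$ be independent of the others. Suppose the entries of $n_k$ and $n'$ have standard deviations at most $\varsigma$ and $\varsigma'$. For a fixed $\phi$, with any prescribed probability below one,*

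$$\max_k\big|\langle\phi,(U_k+n_k)(U'+n')-U_kU'\rangle\big|\lesssim(\varsigma+\varsigma'+\varsigma\varsigma')\|\phi\|\sqrt{\log K/M}.$$

*Proof.* The Gaussian variable $\langle\phi U_k,n'\rangle$ has standard deviation $O(\varsigma'\|\phi\|/\sqrt M)$. Markov's inequality gives $\|\phi(U'+n')\|\lesssim(1+\varsigma')\|\phi\|$. Given such an $n'$, the variable $\langle\phi(U'+n'),n_k\rangle$ is Gaussian with standard deviation $O(\varsigma(1+\varsigma')\|\phi\|/\sqrt M)$. Take a union bound over $k$. ∎

**Normalization and pilot.** Rescale the parameters so that $\langle1,v_k\rangle=1$. The divisor in Step 1 is $s_{kj}(1+O(\epsilon))+O(\epsilon\zeta)$. After division, the model holds with $s_{kj}=1+O(\epsilon)$ and independent Gaussian noise of standard deviation $O(\sigma)$.

Let $a_k=\bar\mu_k$, whose entries are $\asymp1$. Entrywise,

$$\frac{\mu_{kj}-a_k}{\epsilon v_k}=\frac{s_{kj}-\bar s_k}{\epsilon}+(t_{kj}-\bar t_k)g+O(\epsilon),\qquad \frac{v_k}{\hat v_k}=1+O(\epsilon+|\hat v_k-a_k|).$$

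Let $Z_0$ be the rank-one matrix with columns $(t_{kj}-\bar t_k)Pg$. Its operator norm is $\gtrsim\sqrt{MKN}$. The entries of $\hat v_k-a_k$ have mean square $O(\sigma^2/N)$. By Markov's inequality, the mean of $Z$ given the $\hat v_k$ is within $O(c_0\sqrt{MKN})$ of $Z_0$ in Frobenius norm.

The noise in $Z$ is obtained by applying orthogonal projections to a matrix of independent centered Gaussians of standard deviation $O(\sigma/\epsilon)$. By [11, Theorem 4.4.5], its operator norm is

$$O\big((\sigma/\epsilon)(\sqrt M+\sqrt{KN})\big)=O\big((\eta+\zeta)\sqrt{MKN}\big).$$

The sine of the angle between the leading left singular vectors of $Z$ and $Z_0$ is at most $2\|Z-Z_0\|_{\rm op}/\|Z_0\|_{\rm op}$ [12]. Hence $u$ is within $O(c_0)$ of $\pm Pg/\|Pg\|$. This has the following consequence.

**(I)** If $w$ has entries $\asymp1$ and $x$ is a tame image of $g$, then the matrix $(\langle\phi,w\psi\rangle)_{\phi\in\{1,u\},\,\psi\in\{1,x\}}$ and its inverse are bounded.

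Indeed, its determinant is $\langle1,w\rangle^2$ times the $w$-weighted covariance of $u$ and $x$. That covariance is $\pm q\operatorname{Var}_w(g)/\|Pg\|+O(c_0)$, which is bounded away from zero.

**Compression.** Let $D_k$ be the determinant in (I) for $w=v_k$ and $x=g$. Expanding the ratio gives

$$h_{kj}=\langle u,v_k\rangle+\epsilon D_kt_{kj}+O(\epsilon^2+\epsilon\zeta).$$

Thus $\omega_{kj}=D_k(t_{kj}-\bar t_k)+O(c_0)$ and $\bar\omega_k=0$. The means of the two summaries are

$$a_k=v_k\big(\bar s+\epsilon\,\overline{st}\,g\big),\qquad b_k=v_k\big(\overline{\omega(s-1)}/\epsilon+\overline{\omega st}\,g\big).$$

By (D1:2), $|\overline{\omega st}|\asymp1$. So $x_k:=b_k/a_k=V_k(g)$ for a tame map $V_k$. With $\rho=\sigma/(\epsilon\sqrt N)$, the entries of $\hat a_k$ and $\hat b_k$ have standard deviations $O(\epsilon\rho)$ and $O(\rho)$.

Set $\theta_{kj}=(V_k^*)^{-1}(t_{kj})=O(1)$. By (3),

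$$\mu_{kj}=c_{kj}(a_k+\epsilon\theta_{kj}b_k),\qquad c_{kj}=1+O(\epsilon).\tag{6}$$

The matrix of the system in Step 3 is within $O(\nu)$ of a matrix covered by (I). Its residual at the true coefficients in (6) is $O(\epsilon\zeta)$. Therefore

$$|\hat\theta_{kj}-\theta_{kj}|\lesssim\zeta.\tag{7}$$

**The alignment residual.** Put $x=x_1$ and $T_k=V_k\circ V_1^{-1}$, with parameters $(p_k,q_k,\lambda_k)$. Then $x_k=T_k(x)$.

Let $\varkappa=\operatorname{curv}(x)$, and let $\pi,r_1,r_2$ now refer to $x$. If $V_1$ has parameters $(p,q,\lambda)$, then $(1+\lambda g)^2\pi(x)$ is a quadratic in $g$ with leading coefficient $(q-\lambda r_1)(q-\lambda r_2)\asymp1$. Hence $\kappa\lesssim\varkappa\lesssim1$.

Interpolating $zT_k(z)$ linearly at $r_1,r_2$ gives

$$x\,x_k=\gamma_{k0}+\gamma_{k1}x+\Gamma_k\pi(x),$$

where $\gamma_{k0},\gamma_{k1}=O(1)$ and $\Gamma_k=q_k+O(\epsilon)$ entrywise. With $W_k=a_ka_1$, the mean of $\hat F_k$ is

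$$\begin{aligned}F_k&=W_k\big[x_k(1+\lambda x)-p-qx\big]\\&=W_k\big[z_0+z_1x+(\lambda-\lambda_k)\Gamma_k\pi(x)\big],\end{aligned}\tag{8}$$

where $z_0=p_k-p+(\lambda-\lambda_k)\gamma_{k0}$ and $z_1=q_k-q+(\lambda-\lambda_k)\gamma_{k1}$.

Apply Lemma 3 to the four products in $\hat F_k$, using $\epsilon\rho\le1$. For any $\phi$ fixed by earlier steps, we obtain:

**(II)** $\langle\phi,\hat F_k-F_k\rangle$ is an affine function of $(p,q,\lambda/\epsilon)$, and all four of its coefficients are $O(\nu\|\phi\|)$.

**Accuracy of Align and Pool.** Suppose $|\ell_k|\lesssim\epsilon$. By (I) and (II), the system in Align has a bounded inverse. Its residual at $z_0=z_1=0$ is $O(\nu+\varkappa|\ell_k-\lambda_k|)$, so $z_0$ and $z_1$ at the solution obey the same bound. By (8),

$$\|\hat T_k(x)-x_k\|\lesssim\nu+\varkappa|\ell_k-\lambda_k|,\qquad |\hat p_k-p_k|+|\hat q_k-q_k|\lesssim\nu+|\ell_k-\lambda_k|.\tag{9}$$

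In particular, $\hat T_k$ is tame.

Let $a_k^\circ=a_k-\ell_kb_k/\hat q_k$, whose entries are $\asymp1$. The outputs of Pool have means $a_*=K^{-1}\sum_ka_k^\circ$ and $b_*=K^{-1}\sum_ka_k^\circ\,\hat T_k^{-1}(x_k)$. Thus

$$\|b_*-a_*x\|\lesssim\max_k\|\hat T_k(x)-x_k\|.\tag{10}$$

Each output has independent Gaussian entries of standard deviation $O(\rho/\sqrt K)=O(\eta)$.

**Estimating the bends.** We show that

$$|\hat\lambda_k-\lambda_k|\lesssim\epsilon\min\{1,\alpha(\varkappa)\}.\tag{11}$$

Clipping always gives the bound $O(\epsilon)$. We may therefore assume that $\alpha(\varkappa)$ is below a small constant. Then $\varkappa>0$ and $\nu\le\epsilon\varkappa$. With $\ell_k=0$, equations (9) and (10) give $\|b_*-a_*x\|\lesssim\epsilon\varkappa$.

The three instruments in Step 4 may be replaced by the equivalent set

$$\psi_0=\hat a_*\hat a_*',\qquad \psi_1=\hat a_*\hat b_*',\qquad \psi_2=\frac{\hat b_*\hat b_*'-(r_1+r_2)\psi_1+r_1r_2\psi_0}{\varkappa}.$$

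Put $(e_0,e_1,e_2)=(1,x,\pi(x)/\varkappa)$ and $H=1+\eta/\varkappa$. Independence of the two pooled copies and Markov's inequality give

$$\|\mathbb E\psi_l-a_*^2e_l\|\lesssim\epsilon,\qquad\|\psi_l\|\lesssim H.$$

Use the unknown $z=(z_0,z_1,z_2)$ with $z_2=q_k\varkappa(\lambda-\lambda_k)$. By (8), $(\langle\psi_l,F_k\rangle)_l=G_kz$, where

$$(G_k)_{ll'}=\langle\psi_l,W_k\tilde e_{l'}\rangle,\qquad(\tilde e_0,\tilde e_1,\tilde e_2)=(e_0,\ e_1,\ \Gamma_ke_2/q_k).$$

Apply Lemma 3 with $\phi=e_{l'}$, absorbing the bounded weights that depend on $k$ into the first factor. Replacing $\psi_l$ by its mean then changes each entry of $G_k$ by

$$O\big((\eta/\varkappa)\sqrt{\log K/M}\big)=O(\nu/\varkappa)=O(\epsilon).$$

Thus $(G_k)_{ll'}=\langle e_l,a_*^2W_ke_{l'}\rangle+O(\epsilon)$. The Gram matrix of $e_0,e_1,e_2$ has eigenvalues $\asymp1$, and the weights $a_*^2W_k$ are $\asymp1$. So $G_k^{-1}$ is bounded.

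Each of $|p-p_k|$, $|q-q_k|$ and $|\lambda-\lambda_k|/\epsilon$ is $O(|z|/(\epsilon\varkappa))$. By (II), the system solved in Step 4 has the form

$$(G_k+E_k)z=O(H\nu),\qquad\|E_k\|_{\rm op}\lesssim\frac{H\nu}{\epsilon\varkappa}=\alpha(\varkappa).$$

It is therefore nonsingular, and its solution has $|z|\lesssim H\nu$. Hence $|\lambda-\lambda_k|\lesssim H\nu/\varkappa=\epsilon\alpha(\varkappa)$. Clipping cannot increase this error, which proves (11).

**Estimating the shape.** We have $\epsilon\varkappa\min\{1,\alpha(\varkappa)\}\le\eta+2\nu$, as is seen by treating $\varkappa\le\eta$ and $\varkappa>\eta$ separately. Equations (9)–(11) and Markov's inequality therefore give, in Step 5,

$$\|\hat x-x\|\lesssim\eta+\nu,\qquad\max_k\|\hat T_k(\hat x)-x_k\|\lesssim\eta+\nu.\tag{12}$$

**Fully tight scenes.** The map $\vartheta=(V_1^*)^{-1}$ is monotone on $[0,1]$, and $T_k^*(\theta_{kj})=\vartheta(t_{kj})$. The extreme values of $T_k^*(\theta_{kj})$ are thus $\vartheta(0)$ and $\vartheta(1)$. By (3),

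$$f\ \propto\ \frac{1+\epsilon\vartheta(1)x}{1+\epsilon\vartheta(0)x}.$$

Equations (7), (9) and (11) give

$$|\hat T_k^*(\hat\theta_{kj})-T_k^*(\theta_{kj})|\lesssim\zeta+\min\{1,\alpha(\varkappa)\}.$$

The maximum and the minimum obey the same bound. Together with (12) and $\alpha(\varkappa)\lesssim\alpha(\kappa)$, this yields $d(\hat f,f)\lesssim\epsilon(\eta+\zeta+\min\{1,\alpha(\kappa)\})$.

**Endpoints in one patch.** Let $t_k^\pm$ be the extreme coverages in patch $k$. Put

$$f_k=\frac{1+\epsilon t_k^+g}{1+\epsilon t_k^-g},\qquad\Delta_k=1-(t_k^+-t_k^-).$$

By (6), (7) and (12), $d(\hat f_k,f_k)\lesssim\epsilon(\eta+\zeta)$ for every $k$. Some patch has $f_k=f$. Hence the selected patch satisfies $d(f,1)-d(f_k,1)\lesssim\epsilon(\eta+\zeta)$.

Integrating $\partial_t\log(1+\epsilon tg)=\epsilon(g+O(\epsilon))$ gives, entrywise,

$$\log f-\log f_k=\epsilon\Delta_k\big(g+O(\epsilon)\big),\qquad\log f+\log f_k=\epsilon(2-\Delta_k)\big(g+O(\epsilon)\big).$$

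The inner product of the centered vectors yields $d(f,1)^2-d(f_k,1)^2\gtrsim\epsilon^2\Delta_k$. Therefore

$$d(f,f_k)\lesssim\epsilon\Delta_k\lesssim d(f,1)-d(f_k,1)\lesssim\epsilon(\eta+\zeta).$$

The triangle inequality completes the proof. ∎

### D. Proof of Theorem 3

We combine Lemma 2 with an explicit form of the Chebyshev moment matching used in [5].

**The priors.** Let $D=\lceil\log_2(3K)\rceil$. Choose $0<h\le1$, depending only on $\varphi$, so that $Q=(1+\cosh h)/2$ satisfies $1/(2Q)>\varphi$. Put $z_j=\cos(j\pi/D)$ for $0\le j\le D$, and $z^*=\cosh(h/D)\le2$.

Let $\ell_j$ be the Lagrange basis polynomial for $z_j$, evaluated at $z^*$. These numbers alternate in sign, sum to $1$, and satisfy $\ell_0\ge1$. Interpolating the Chebyshev polynomial of degree $D$ gives $\sum_j|\ell_j|=\cosh h$. Writing $[z]$ for a unit point mass, we obtain two probability measures

$$\Pi_0=\tfrac12[-1]+\frac1{2Q}\sum_{\ell_j>0}\ell_j[z_j],\qquad \Pi_1=\tfrac12[-1]+\frac1{2Q}\Big([z^*]+\sum_{\ell_j<0}|\ell_j|\,[z_j]\Big).$$

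They have the same first $D$ moments. Their supports have minimum $-1$ and respective maxima $1$ and $z^*$. Each of these extreme points has mass greater than $\varphi$.

Fix a balanced $\xi$, and let $\beta$ and $\gamma$ be as in the alignment term of Appendix B. Draw $w_1,\dots,w_K$ independently from $\Pi_0$ or from $\Pi_1$, and use (4) with

$$\beta_k=\beta(1+\delta w_k),\qquad\delta=\min\Big\{\frac\epsilon4,\ \frac1\gamma\sqrt{\frac D{16em}}\Big\}\asymp\min\Big\{\epsilon,\frac\nu\kappa\Big\}.$$

**Separation.** For $K\ge K_\varphi$, each extreme point is drawn at least $\varphi K$ times with probability at least $0.95$. On this event Lemma 2 gives a scene in $\mathcal S_\varphi$. It also shows that the two signatures are at distance at least $\delta(z^*-1)/40\ge\delta h^2/(80D^2)$.

**Indistinguishability.** A sufficient statistic for patch $k$ is $\gamma\sqrt m\,\delta w_k+\mathcal N(0,1)$. The mean $\gamma\sqrt m\,\delta w_k$ has modulus at most $L=\sqrt{D/(4e)}$. Expand the two mixture densities in Hermite polynomials. The terms of degree at most $D$ agree, so the Cauchy–Schwarz inequality bounds the total variation distance for one patch by

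$$\Big(\sum_{j>D}\frac{L^{2j}}{j!}\Big)^{1/2}\le\Big(\sum_{j>D}4^{-j}\Big)^{1/2}\le2^{-D}.$$

For all $K$ patches the distance is at most $K2^{-D}\le1/3$. Lemma 1 completes the proof. ∎

## References

[1] J. Hollis, R. Raich, J. Kim, B. Fishbain, and S. Kendler, "Identifiable solutions to foreground signature extraction from hyperspectral images in an intimate mixing scenario," *IEEE Trans. Signal Process.*, vol. 72, 2024. Our description follows arXiv:2303.11479.

[2] J. Hollis, R. Raich, J. Kim, B. Fishbain, and S. Kendler, "Foreground signature extraction for an intimate mixing model in hyperspectral image classification," in *Proc. ICASSP*, 2020, pp. 4732–4736.

[3] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization – provably," in *Proc. STOC*, 2012.

[4] N. Gillis and S. A. Vavasis, "Fast and robust recursive algorithms for separable nonnegative matrix factorization," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 36, 2014.

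[5] A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen, "Estimating minimum effect with outlier selection," *Ann. Statist.*, vol. 49, 2021; arXiv:1809.08330.

[6] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[7] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[8] T. T. Cai and A. Zhang, "Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics," *Ann. Statist.*, vol. 46, 2018.

[9] A. Nemirovski, "Topics in non-parametric statistics," in *Lectures on Probability Theory and Statistics (Saint-Flour, 1998)*. Springer, 2000.

[10] W. A. Fuller, *Measurement Error Models*. Wiley, 1987.

[11] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[12] P.-Å. Wedin, "Perturbation bounds in connection with singular value decomposition," *BIT*, vol. 12, 1972.
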